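\documentclass[11pt, a4paper, oneside]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, dsfont, booktabs, parskip, times}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\hs}{\mathrm{HS}}
\newcommand{\tr}{\mathrm{Tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Nyström kernel PCA with short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hallgren derived centred kernel PCA with the Nyström method and stated a confidence bound for its empirical reconstruction error. In this paper we prove the main theorem of that work, the derivation of the method, at full strength from a single identity for inner products. We then turn to the confidence bound and show that it is false as stated. It becomes true when its radius is multiplied by $\sqrt{n/m}$, where $n$ and $m$ are the sizes of the dataset and the subset, and no factor of smaller order will do. Our proof of the corrected bound needs neither the Davis--Kahan theorem, Lidskii's inequality nor concentration in Banach spaces, and it removes the dependence on spectral gaps.

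\vspace{6pt}
\noindent\textbf{Keywords:} Kernel methods, PCA, Nyström method, reconstruction error, confidence bound
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Kernel methods apply a linear procedure to data that have been mapped into a Hilbert space. When the procedure is principal component analysis one obtains kernel PCA \citep{scholkopf1998}, which calls for the eigendecomposition of an $n \times n$ matrix. The Nyström method \citep{williams2001} lowers this cost by admitting only directions in the span of $m$ of the $n$ data points.

The main theorem of \citet[Theorem~1]{hallgren2021} gives the principal components, variances and scores under this restriction, with the data centred in feature space. Its proof expands four quantities into sums of kernel evaluations and then solves a generalized eigenvalue problem. In this paper we replace all of these steps by the identity
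\[
    \widetilde{\kappa}(x)_r = \langle z_r - \phi_0, \, \phi(x) - \bar{z} \rangle .
\]
Here $\widetilde{\kappa}(x)$ is the centred kernel vector in the theorem, $z_r$ is a point of the subset in feature space, $\bar{z}$ is the mean of the data and $\phi_0$ is its projection onto the span of the subset. Both centred matrices in the theorem are made of columns $\widetilde{\kappa}(x_i)$, so two matrix products finish the proof.

The same paper states a confidence bound on the reconstruction error that is added by the Nyström method \citep[Theorem~3]{hallgren2021}. We cannot prove this bound as stated, because it is false. For fixed $m$ it can tend to zero as $n$ grows while the added error stays of order $1/m$. We prove it with the radius enlarged by the factor $\sqrt{n/m}$, for a subset that is chosen independently of the data. The key observation is that the covariance operator of the subset maps into the span of the subset. This tells us how far a principal component is from that span, with no need to match it to an eigenvector of the subset.

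Our contributions are thus
\begin{enumerate}[(1)]
    \item A short and complete derivation of Nyström kernel PCA
    \item A counterexample to the stated confidence bound
    \item An elementary proof of the corrected bound, in a stronger form without spectral gaps
\end{enumerate}

We begin with related work (Section~\ref{sec:prev}) and background (Section~\ref{sec:back}). We then state the main theorem (Section~\ref{sec:kpca}), the counterexample (Section~\ref{sec:prelude}) and the corrected bound (Section~\ref{sec:acc}), and conclude in Section~\ref{sec:conc}. The appendix contains the proofs.

\subsection*{Notation}
We write $a \wedge b = \min\{a,b\}$ and $(u \otimes u)f = \langle f, u \rangle u$. For an operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\hs}$ the Hilbert--Schmidt norm. The orthogonal projection onto a subspace $F$ is $P_F$. The vector $\mathbf{1}_n \in \R^n$ has all entries equal to $\frac1n$, and so do the matrices $\one_n$, $\one_n^{m,n}$ and $\one_n^{n,m}$, of sizes $n \times n$, $m \times n$ and $n \times m$.

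\section{Previous work} \label{sec:prev}

The closest short derivation is that of \citet{sterge2020}. They treat uncentred data, and maximize the variance after the change of variables $v = K_{mm}^{1/2}u$. \citet{sterge2021} apply the same idea to a centred problem with different formulas. Neither states the formulas of \citet{hallgren2021}, although this change of variables is built into them, and so into our proof. It is also well known that a Nyström approximation is a Gram matrix of projected data \citep[see][Section~4.5]{epperly2026}. What we add is to obtain all the centred quantities from one such inner product, after which the solution only has to be checked. The relation $W^TW = n\widetilde{\Lambda}$ that we use for the check is noted by Hallgren as a consequence of the theorem.

For the confidence bound we start from an inequality that also occurs in Hallgren's proof, which we derive in one line as \eqref{eq:reduce}. The constant $\sqrt{2}B$ in our concentration lemma is taken from the same source and proved again. Approximating a leading eigenvector by an explicit combination of sampled points goes back to \citet{frieze2004}. In the operator form used here the idea appears in \citet{jin2013}, who bound the spectral error of the Nyström matrix in terms of the eigenvalues of the full kernel matrix. To pass to the observed eigenvalues we average a scalar inequality over two eigenbases, as in the usual proof of Klein's inequality \citep[see][]{carlen2010}. A short bound on the excess error of PCA is also given by \citet[Proposition~2.2]{reiss2020}, but it involves either a spectral gap or a factor $\sqrt{d}$, where $d$ is the PCA dimension.

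Table~\ref{tab:comp} compares the ingredients of the original proofs with ours.

\begin{table}[h]
\caption{Ingredients of the proofs} \label{tab:comp}
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{hallgren2021} & This paper \\
\midrule
Method: centring & Four expansions into sums & One identity \\
Method: optimality & Generalized eigenvalue problem & Two matrix products \\
Bound: eigenvectors & Davis--Kahan theorem & The range of $C_m$ lies in $\Hcal_S$ \\
Bound: eigenvalues & Lidskii's inequality & Min-max principle, Taylor's formula \\
Bound: concentration & Martingales in Banach spaces & Two scalar inequalities \\
\bottomrule
\end{tabular}
\end{table}

\section{Background} \label{sec:back}

Let $\Hcal$ be a separable real reproducing kernel Hilbert space with kernel $k$ and measurable feature map $\phi(x) = k(x,\cdot)$, so that $\langle f, \phi(x) \rangle = f(x)$ for $f \in \Hcal$. Given data $x_1, \dots, x_n$ we put $z_i = \phi(x_i)$ and $\bar{z} = \frac1n \sum_i z_i$. The variance of the data along a unit vector $f$, or along any line parallel to it, is $\frac1n \sum_i \langle f, z_i - \bar{z} \rangle^2$.

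The Nyström subset is a set $S$ of $m$ indices. We let $\Hcal_S = \mathrm{span}\{z_r : r \in S\}$ and $P = P_{\Hcal_S}$. When writing matrices we relabel the data so that $S = \{1, \dots, m\}$. Let $\kappa_m(x) = (k(x_1,x), \dots, k(x_m,x))^T$. The matrix $K_{mn} = K_{nm}^T$ has the columns $\kappa_m(x_1), \dots, \kappa_m(x_n)$, and $K_{mm}$ consists of the first $m$ of them. This is all that is needed for the main theorem.

The confidence bound concerns the uncentred reconstruction error
\[
    R_n(F) = \frac1n \sum_{i=1}^n \|z_i - P_F z_i\|^2 .
\]
For $1 \le d \le m$, let $\hat{V}_d$ and $\widetilde{V}_d$ minimize $R_n$ over the subspaces of dimension at most $d$ of $\Hcal$ and of $\Hcal_S$, respectively. The quantity to be bounded is
\[
    \Ecal_d = R_n(\widetilde{V}_d) - R_n(\hat{V}_d) .
\]
Adjoining orthogonal directions to $\Hcal$ does not change it, so we may suppose that $\dim \Hcal \ge m$. Put
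\[
    C_n = \frac1n \sum_{i=1}^n z_i \otimes z_i, \qquad
    C_m = \frac1m \sum_{r \in S} z_r \otimes z_r, \qquad
    \Delta = C_n - C_m .
\]
Let $\psi_1, \psi_2, \dots$ be an orthonormal eigenbasis of $C_n$, chosen without reference to $S$, with eigenvalues $\lambda_1 \ge \lambda_2 \ge \cdots$. As usual in PCA we may take $\hat{V}_d = \mathrm{span}\{\psi_1, \dots, \psi_d\}$, and $R_n(\hat{V}_d) = \sum_{j>d} \lambda_j$. The leading eigenvalues $\mu_1 \ge \dots \ge \mu_m$ of $C_m$ are the eigenvalues of $\frac1m K_{mm}$, so they are known once the subset has been observed.

We quote three classical facts, which are used only for the confidence bound.

\emph{Min-max principle} \citep[Chapter~III]{bhatia1997}. If $L$ and $L'$ are positive operators of finite rank, their $j$th largest eigenvalues differ by at most $\|L - L'\|$. If $Q$ is an orthogonal projection, the $j$th largest eigenvalue of $QLQ$ is at most that of $L$.

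\emph{McDiarmid's inequality} \citep{mcdiarmid1989}. Let $Y$ be a real function of independent variables that changes by at most $c_i$ when the $i$th variable is changed. Then $\p(Y > \E Y + t) \le \exp(-2t^2/\sum_i c_i^2)$ for $t > 0$.

\emph{Hoeffding's inequality without replacement} \citep[Section~6]{hoeffding1963}. Let $\bar{\xi}$ be the mean of $n$ numbers in $[0,B]$ and $\bar{\xi}_T$ their mean over a uniformly random set $T$ of $s$ indices. Then each of $\bar{\xi} - \bar{\xi}_T$ and $\bar{\xi}_T - \bar{\xi}$ exceeds $t > 0$ with probability at most $\exp(-2st^2/B^2)$.

\section{Kernel PCA with the Nyström method} \label{sec:kpca}

In this section we state Theorem~1 of \citet{hallgren2021}.\footnote{We correct two slips in the dimensions of the original formulas. The expression for $\phi_0$ must be summed over the rows of $K_{nm}$, and the last factor in $K'_{mm}$ must be $n \times m$.} With $\widetilde{K} = K_{nm}K_{mm}^{-1}K_{mn}$, the centred quantities are
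\begin{align*}
    \widetilde{\kappa}(x) &= \kappa_m(x) - K_{mn}\mathbf{1}_n - \one_n^{m,n}K_{nm}K_{mm}^{-1}\kappa_m(x) + \one_n^{m,n}\widetilde{K}\mathbf{1}_n , \\
    K'_{mn} &= K_{mn} - K_{mn}\one_n - \one_n^{m,n}\widetilde{K} + \one_n^{m,n}\widetilde{K}\one_n , \\
    K'_{mm} &= K_{mm} - K_{mn}\one_n^{n,m} - \one_n^{m,n}K_{nm} + \one_n^{m,n}\widetilde{K}\one_n^{n,m} ,
\end{align*}
and $K'_{nm}$ is the transpose of $K'_{mn}$. We assume only that the inverses in the formulas exist.

\begin{theorem}[Nyström kernel PCA] \label{thm:kpca}
Write
\[
    \widetilde{K}' := \frac1n K_{mm}^{\prime\,-1/2} K'_{mn} K'_{nm} K_{mm}^{\prime\,-1/2} = V \widetilde{\Lambda} V^T ,
\]
where $V$ is orthogonal and $\widetilde{\Lambda}$ is diagonal with entries $\widetilde{\lambda}_1 \ge \dots \ge \widetilde{\lambda}_m$. Put $U = K_{mm}^{\prime\,-1/2}V$ and
\[
    \phi_0 = \mathbf{1}_n^T K_{nm} K_{mm}^{-1} \kappa_m(\cdot), \qquad
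    \widetilde{\phi}_j = \sum_{r=1}^m U_{rj} \, (z_r - \phi_0) .
\]
\begin{enumerate}[(i)]
    \item The principal components $\widetilde{\phi}_1, \dots, \widetilde{\phi}_m$ form an orthonormal basis of $\Hcal_S$.
    \item The principal scores $\langle \widetilde{\phi}_j, \phi(x) - \bar{z} \rangle$ of any point $x$ are the entries of $U^T\widetilde{\kappa}(x)$. Those of the data points are the rows of $W = K'_{nm}U$.
    \item Among the unit vectors of $\Hcal_S$ orthogonal to $\widetilde{\phi}_1, \dots, \widetilde{\phi}_{j-1}$, the variance is largest along $\widetilde{\phi}_j$, where it equals $\widetilde{\lambda}_j$.
    \item The best translation is $\phi_0$. That is, for every subspace $F \subset \Hcal_S$, the mean squared distance from the data to $a + F$ is minimized over $a \in \Hcal_S$ by $a = \phi_0$.
\end{enumerate}
\end{theorem}

The principal lines are therefore $\phi_0 + \mathrm{span}\{\widetilde{\phi}_j\}$. Nothing is assumed about the distribution of the data or the choice of the subset, and the eigenvalues may be repeated.

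The proof shows that $K'_{mm}$ is the Gram matrix of the vectors $z_r - \phi_0$, so (i) cannot hold unless this matrix is invertible. If it has rank $p < m$, one may use its pseudo-inverse and keep in $V$ only $p$ orthonormal eigenvectors of $\widetilde{K}'$ that span the range of $K'_{mm}$. The same proof then gives (i)--(iii) for $p$ components, with the span of the $z_r - \phi_0$ in place of $\Hcal_S$. For $m = n$ this is the span of all the centred data, and we recover ordinary kernel PCA.

\section{Prelude: A counterexample} \label{sec:prelude}

Before proving a confidence bound we examine the one in \citet[Theorem~3]{hallgren2021}. Let $B = \sup_x k(x,x)$ and $\gamma_j = (\mu_{j-1} - \mu_j) \wedge (\mu_j - \mu_{j+1})$, where $\mu_0 = +\infty$ and $\mu_{m+1} = -\infty$. For a radius $t$ put
\[
    D_j(t) = \frac{(2t)^2}{\gamma_j^2} \wedge 1, \qquad
    \beta(t) = \sum_{j=1}^d \mu_j D_j(t) + t \max_{j \le d} D_j(t) .
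\]
Here and below a fraction with zero denominator is read as $+\infty$. The claim is that, for independent and identically distributed data with zero mean in feature space,
\begin{equation} \label{eq:claim}
    \p\big(\Ecal_d \le \beta(D_0)\big) \ge 1 - 2e^{-\delta}, \qquad \text{where } D_0 = \frac{2B\sqrt{\delta(n-m)}}{n} .
\end{equation}
In the following special case both sides are easily calculated.

\begin{proposition} \label{prop:ex}
Let $2 \le m < n$ and $d = 1$. If $z_i = \pm(e_0 + e_i)$ for orthonormal vectors $e_0, \dots, e_n$, then
\[
    \Ecal_1 = \frac{n-m}{n(m+1)} \qquad \text{and} \qquad \beta(t) \le 8t^2 \quad \text{for all } t > 0 .
\]
\end{proposition}

To obtain such data by sampling, take the linear kernel on the ball of radius $\sqrt2$ in $\R^{M+1}$ or in $\ell^2$, so that $B = 2$. Let $X = \pm(e_0 + e_J)$, where the sign and the index $J \in \{1, \dots, M\}$ are independent and uniform. Then $X$ has mean zero, and $n$ draws have distinct indices with probability at least $1 - n^2/M$. On that event
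\[
    \Ecal_1 > \beta(\theta D_0) \qquad \text{whenever} \qquad 0 < \theta < \sqrt{\frac{n}{128\,\delta\,(m+1)}} .
\]
So \eqref{eq:claim} is false for $n > 128\,\delta(m+1)$, and the probability in it can be arbitrarily close to zero. At confidence level $0.9$ with $m = 50$ it is enough to take $n = 20\,000$. For fixed $\delta$, any repair of the radius must enlarge it by a factor of order $\sqrt{n/m}$.

The discreteness of $X$ plays no part. The inequality is strict, and both sides are continuous in the kernel matrix while $K_{mm}$ is invertible. It therefore survives if $X$ is replaced by $(1-\varepsilon)X + \varepsilon Y$, where $\varepsilon$ is small and $Y$ is any independent centred variable in the same ball, for instance one with a smooth density.

The original argument applies the martingale inequality of \citet{pinelis1994} to the operators $z_i \otimes z_i - C_m$ for $i \notin S$. These share the term $C_m$ and are not martingale differences, so the fluctuation of $C_m$ is lost. The argument also bounds $\sum_j (\lambda_j - \mu_j) D_j$ by $\|\Delta\|_{\hs} \max_j D_j$, whereas Lidskii's inequality requires the trace norm here. Correcting the radius is thus not enough to repair that proof.

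\section{Statistical accuracy of Nyström kernel PCA} \label{sec:acc}

We now show that the factor $\sqrt{n/m}$ is sufficient. In our bound the eigenvalues $\mu_j$ take the place of the gaps $\gamma_j$.

\begin{theorem}[Confidence bound] \label{thm:bound}
Let $x_1, \dots, x_n$ be independent and identically distributed, and let $S$ be chosen independently of them. Suppose that $0 < B < \infty$, $1 \le d \le m \le n$ and $\delta > 0$. Put
\[
    D = \sqrt{\frac{n}{m}} \, D_0 = 2B \sqrt{\delta \left( \frac1m - \frac1n \right)}, \qquad
    A_j = \frac{(2D)^2}{\mu_j^2} \wedge 1 .
\]
Then with probability at least $1 - 2e^{-\delta}$
\[
    R_n(\widetilde{V}_d) - R_n(\hat{V}_d) \le \sum_{j=1}^d \mu_j A_j + D \max_{j \le d} A_j .
\]
\end{theorem}

The bound is calculated from $B$, $n$ and the subset alone, and it vanishes when $m = n$. It concerns the uncentred errors and holds whatever the mean of the data.

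The assumption on $S$ covers uniform subsampling, as well as taking the first $m$ points. The original bound is asserted for every subsampling scheme, but Theorem~\ref{thm:bound} cannot be extended that far. Suppose that a data point is $\pm e_1$ with probability $2/3$ and $\pm e_2$ with probability $1/3$, and that we select $m = n/4$ points of the second kind. As $n$ grows, $\Ecal_1$ tends to $1/3$ and the bound tends to zero.

\subsection*{Proof outline}
\begin{enumerate}[1.]
    \item Projecting $\hat{V}_d$ into $\Hcal_S$ adds an error of at most $\sum_{j \le d} \lambda_j \|(I-P)\psi_j\|^2$. Since $(I-P)C_m = 0$, the $j$th term is at most $\lambda_j \wedge (\|\Delta\|^2/\lambda_j)$.
    \item If $\|\Delta\| \le D$ and $\mu_j > 2D$, then $\lambda_j \ge \mu_j/2$. This already proves the bound when $\mu_d > 2D$.
    \item Otherwise the last term of the bound equals $D$. It pays for replacing all the small $\lambda_j$ by the $\mu_j$ at once, by Taylor's formula for a smoothed version of $x \wedge D$.
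\end{enumerate}

\subsection{A corollary}
Theorem~\ref{thm:bound} implies the original inequality with only the radius changed.

\begin{corollary} \label{cor:gap}
Under the assumptions of Theorem~\ref{thm:bound}, if $m \ge 2$ then $\p\big(\Ecal_d \le \beta(\sqrt{n/m}\,D_0)\big) \ge 1 - 2e^{-\delta}$.
\end{corollary}

The case $m = 1$ has to be excluded, since the conventions then give $\gamma_1 = \infty$, and $\beta$ vanishes for every radius.

\section{Conclusion} \label{sec:conc}

We have derived centred Nyström kernel PCA from one identity for inner products. We have also shown that the confidence bound proposed for the method needs a radius that is larger by a factor of order $\sqrt{n/m}$, and we have proved it with this radius and without spectral gaps. Like the original, our bound is for the uncentred reconstruction error. A version for the centred error, or for subsets that are adapted to the data, would need a different concentration lemma.

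\appendix

\section{Proofs}

We first record the two probability estimates behind Theorem~\ref{thm:bound}. They are not used for Theorem~\ref{thm:kpca}.

\begin{lemma}[Concentration] \label{lem:conc}
In the setting of Theorem~\ref{thm:bound}, let $m < n$ and $\delta > \log 2$.
\begin{enumerate}[(a)]
    \item We have $\p(\|\Delta\|_{\hs} > D) \le e^{-\delta}$.
    \item If the data and an operator $0 \le G \le I$ are fixed and $S$ is uniform, then $\p(\tr(G\Delta) > D/2) \le e^{-\delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho^2 = \frac1m - \frac1n$, so that $D = 2B\rho\sqrt{\delta}$.

(a) Fix $S$. Then $\Delta = \sum_i w_i \, z_i \otimes z_i$, where $w_i = \frac1n - \frac1m$ for $i \in S$ and $w_i = \frac1n$ otherwise. Since $\sum_i w_i = 0$ and $\sum_i w_i^2 = \rho^2$, independence gives $\E\|\Delta\|_{\hs}^2 \le B^2\rho^2$. If $\delta < 1$, Markov's inequality bounds the probability by $1/(4\delta) < 1/(4 \log 2) < e^{-1} < e^{-\delta}$. If $\delta \ge 1$, note that any two feature vectors satisfy
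\[
    \|z \otimes z - z' \otimes z'\|_{\hs}^2 = \|z\|^4 + \|z'\|^4 - 2\langle z, z' \rangle^2 \le 2B^2 .
\]
McDiarmid's inequality with $c_i = \sqrt2 B |w_i|$ and $t = D - B\rho$ then bounds the probability by $\exp(-(2\sqrt{\delta} - 1)^2) \le e^{-\delta}$.

(b) The numbers $\xi_i = \langle z_i, G z_i \rangle$ lie in $[0,B]$, and
\[
    \tr(G\Delta) = \bar{\xi} - \bar{\xi}_S = \frac{n-m}{m} \, (\bar{\xi}_{S^c} - \bar{\xi}) .
\]
The smaller of $S$ and $S^c$ has size $s \le 2m(n-m)/n = 2m^2\rho^2$. Hoeffding's inequality for this set, with $t = mD/(2s)$, bounds the probability by $\exp(-2m^2\rho^2\delta/s) \le e^{-\delta}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:kpca}}]
The function $\phi_0$ lies in $\Hcal_S$. For $r \le m$ the vector $K_{mm}^{-1}\kappa_m(x_r)$ is the $r$th coordinate vector, so $\phi_0(x_r) = \frac1n \sum_i k(x_i, x_r) = \bar{z}(x_r)$. In other words $\bar{z} - \phi_0 \perp \Hcal_S$.

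Put $b_r = z_r - \phi_0 \in \Hcal_S$. The first and third terms of $\widetilde{\kappa}(x)_r$ add up to $b_r(x)$, and the other two subtract the average of $b_r$ over the data. Hence
\begin{equation} \label{eq:key}
    \widetilde{\kappa}(x)_r = \langle b_r, \, \phi(x) - \bar{z} \rangle .
\end{equation}
The columns of $K'_{mn}$ are $\widetilde{\kappa}(x_1), \dots, \widetilde{\kappa}(x_n)$. The first $m$ of them form $K'_{mm}$, because the first $m$ columns of $\widetilde{K}$ form $K_{nm}$. Thus $(K'_{mm})_{rs} = \langle b_r, z_s - \bar{z} \rangle = \langle b_r, b_s \rangle$.

The Gram matrix of the vectors $\widetilde{\phi}_j = \sum_r U_{rj} b_r$ is therefore $U^T K'_{mm} U = V^TV = I$, which proves (i). Multiplying \eqref{eq:key} by $U_{rj}$ and summing over $r$ proves (ii). By (ii), the variance along a unit vector $\sum_j c_j \widetilde{\phi}_j$ is
\[
    \frac1n \, c^T W^T W c = c^T V^T \widetilde{K}' V c = \sum_{j=1}^m \widetilde{\lambda}_j c_j^2 .
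\]
When $c_1 = \dots = c_{j-1} = 0$ this is at most $\widetilde{\lambda}_j$, with equality at $\widetilde{\phi}_j$, which proves (iii). Finally, let $T = I - P_F$. Since the $z_i - \bar{z}$ sum to zero and $\bar{z} - \phi_0 \perp \Hcal_S$,
\[
    \frac1n \sum_{i=1}^n \|T(z_i - a)\|^2
    = \frac1n \sum_{i=1}^n \|T(z_i - \bar{z})\|^2 + \|\bar{z} - \phi_0\|^2 + \|T(\phi_0 - a)\|^2 ,
\]
which proves (iv).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:ex}}]
The signs do not affect $C_n$, $C_m$ or $\Hcal_S$, so we take them to be positive. The kernel matrix is then the identity plus the matrix of ones. Hence $\lambda_1 = 1 + \frac1n$, $\mu_1 = 1 + \frac1m \le \frac32$ and $\gamma_1 = 1$. Since $4t^2 \wedge 1 \le 2t$, we get $\beta(t) = (\mu_1 + t)(4t^2 \wedge 1) \le 6t^2 + 2t^2$.

Let $f = \sum_{r \le m} a_r z_r$ be a unit vector and let $s = \sum_r a_r$. Then $s^2 + \sum_r a_r^2 = 1$, so by the Cauchy--Schwarz inequality the largest value of $s^2$ is $m/(m+1)$. Moreover
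\[
    \sum_{i=1}^n \langle f, z_i \rangle^2 = \sum_{r=1}^m (s + a_r)^2 + (n-m)s^2 = 1 + (n+1)s^2 .
\]
It follows that
\[
    \Ecal_1 = \lambda_1 - \frac1n \left( 1 + \frac{(n+1)m}{m+1} \right) = \frac{n-m}{n(m+1)} . \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bound}}]
There is nothing to prove if $m = n$ or $\delta \le \log 2$. As $\Hcal_S$ is the range of $C_m$, the inequality depends only on $(C_n, C_m)$. The law of this pair is the same for every value of $S$, so we may take $S$ to be uniform.

Let $g$ be the continuous function that equals $1$ on $[0,D]$, equals $0$ on $[2D,\infty)$ and is linear in between. Put
\[
    h(x) = \int_0^x g(y) \, dy, \qquad G = \sum_{j=1}^d g(\lambda_j) \, \psi_j \otimes \psi_j .
\]
Then $h$ is non-decreasing and $x \wedge D \le h(x) \le x$. The operator $G$ does not depend on $S$, so by Lemma~\ref{lem:conc} we have, with probability at least $1 - 2e^{-\delta}$,
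\[
    \|\Delta\|_{\hs} \le D \qquad \text{and} \qquad \tr(G\Delta) \le D/2 .
\]
We work on this event.

\emph{Step 1.} Let $Q$ be the projection onto $\hat{V}_d$. The points $PQz_i$ lie in a subspace of $\Hcal_S$ of dimension at most $d$, and $\frac1n \sum_i \|Tz_i\|^2 = \tr(TC_nT^*) = \sum_j \lambda_j \|T\psi_j\|^2$ for any bounded operator $T$. So
\begin{equation} \label{eq:reduce}
    R_n(\widetilde{V}_d) \le \frac1n \sum_{i=1}^n \|(I - PQ)z_i\|^2
    = \sum_{j \le d} \lambda_j \|(I-P)\psi_j\|^2 + \sum_{j > d} \lambda_j .
\end{equation}
Thus $\Ecal_d \le \sum_{j \le d} \ell_j$, where $\ell_j = \lambda_j \|(I-P)\psi_j\|^2$. Since $(I-P)C_m = 0$, the vector $\lambda_j (I-P)\psi_j = (I-P)\Delta\psi_j$ has norm at most $D$. Therefore
\begin{equation} \label{eq:ell}
    \ell_j \le \lambda_j \wedge \frac{D^2}{\lambda_j} \le \lambda_j \wedge D \le h(\lambda_j) .
\end{equation}

\emph{Step 2.} If $\mu_j > 2D$, the min-max principle gives $\lambda_j \ge \mu_j - D > \mu_j/2 > D$, and so
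\begin{equation} \label{eq:large}
    \ell_j \le \frac{D^2}{\lambda_j} \le \frac{2D^2}{\mu_j} = \frac12 \mu_j A_j .
\end{equation}
This proves the theorem when $\mu_d > 2D$.

\emph{Step 3.} Suppose now that $\mu_d \le 2D$, so that $\max_{j \le d} A_j = 1$. For every $j \le d$ we have
\[
    \ell_j \le \mu_j A_j + h(\lambda_j) - h(\mu_j) .
\]
For $\mu_j \le 2D$ this follows from \eqref{eq:ell} and $h(\mu_j) \le \mu_j = \mu_j A_j$. For $\mu_j > 2D$ it follows from \eqref{eq:large}, because $h(\mu_j) - h(\lambda_j) \le \int_{\lambda_j}^{\infty} g \le D^2/\lambda_j$. Indeed, the integral is zero if $\lambda_j \ge 2D$, and it is at most $D/2$ if $D < \lambda_j < 2D$. It remains to show that $\sum_{j \le d} (h(\lambda_j) - h(\mu_j)) \le D$.

Let $\chi_1, \dots, \chi_d$ be an orthonormal basis of $\hat{V}_d$ consisting of eigenvectors of $QC_mQ$, with eigenvalues $\nu_1 \ge \dots \ge \nu_d \ge 0$. By the min-max principle $\nu_q \le \mu_q$. Since $g$ is Lipschitz with constant $1/D$, Taylor's formula gives
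\[
    h(\lambda_j) - h(\nu_q) \le g(\lambda_j)(\lambda_j - \nu_q) + \frac{(\lambda_j - \nu_q)^2}{2D} .
\]
Multiply by $\langle \psi_j, \chi_q \rangle^2$ and sum over $j, q \le d$. These weights add up to one in each index, and $(\lambda_j - \nu_q)\langle \psi_j, \chi_q \rangle = \langle \psi_j, \Delta\chi_q \rangle$. Using $h(\nu_q) \le h(\mu_q)$ we obtain
\begin{align*}
    \sum_{j \le d} \big( h(\lambda_j) - h(\mu_j) \big)
    &\le \sum_{j \le d} g(\lambda_j) \langle \psi_j, \Delta\psi_j \rangle
      + \frac{1}{2D} \sum_{j,q \le d} \langle \psi_j, \Delta\chi_q \rangle^2 \\
    &\le \tr(G\Delta) + \frac{\|\Delta\|_{\hs}^2}{2D} \le D . \qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:gap}}]
We may again suppose that $m < n$ and $\delta > \log 2$. It suffices to show that $A_j \le D_j(D)$ for all $j \le m$. For $j < m$ this holds because $\gamma_j \le \mu_j - \mu_{j+1} \le \mu_j$. For $j = m$ we use $\tr(C_m) \le B$ and $m(m+1) \le 6(m-1)^2$ to get
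\[
    \gamma_m^2 \le \mu_{m-1}^2 \le \frac{B^2}{(m-1)^2} \le \frac{16\,\delta B^2}{m(m+1)} \le (2D)^2 ,
\]
so that $D_m(D) = 1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bhatia(1997)]{bhatia1997}
R.~Bhatia. \emph{Matrix analysis}. Graduate Texts in Mathematics 169. Springer, 1997.

\bibitem[Carlen(2010)]{carlen2010}
E.~A. Carlen. Trace inequalities and quantum entropy: an introductory course. In \emph{Entropy and the Quantum}, Contemporary Mathematics 529, pages 73--140. American Mathematical Society, 2010.

\bibitem[Epperly et~al.(2026)]{epperly2026}
E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. \emph{arXiv preprint arXiv:2610.38157}, 2026.

\bibitem[Frieze et~al.(2004)]{frieze2004}
A.~Frieze, R.~Kannan, and S.~Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{Journal of the ACM}, 51(6):1025--1041, 2004.

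\bibitem[Hallgren(2021)]{hallgren2021}
F.~Hallgren. Kernel PCA with the Nyström method. \emph{arXiv preprint arXiv:2109.05578}, 2021.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Jin et~al.(2013)]{jin2013}
R.~Jin, T.~Yang, M.~Mahdavi, Y.-F. Li, and Z.-H. Zhou. Improved bounds for the Nyström method with application to kernel classification. \emph{IEEE Transactions on Information Theory}, 59(10):6939--6949, 2013. arXiv:1111.2262.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{The Annals of Probability}, 22(4):1679--1706, 1994.

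\bibitem[Rei{\ss} and Wahl(2020)]{reiss2020}
M.~Rei{\ss} and M.~Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{The Annals of Statistics}, 48(2):1098--1123, 2020. arXiv:1609.03779.

\bibitem[Sch{\"o}lkopf et~al.(1998)]{scholkopf1998}
B.~Sch{\"o}lkopf, A.~Smola, and K.-R. M{\"u}ller. Nonlinear component analysis as a kernel eigenvalue problem. \emph{Neural Computation}, 10(5):1299--1319, 1998.

\bibitem[Sterge and Sriperumbudur(2021)]{sterge2021}
N.~Sterge and B.~Sriperumbudur. Statistical optimality and computational efficiency of Nyström kernel PCA. \emph{arXiv preprint arXiv:2105.08875}, 2021.

\bibitem[Sterge et~al.(2020)]{sterge2020}
N.~Sterge, B.~Sriperumbudur, L.~Rosasco, and A.~Rudi. Gain with no pain: efficiency of kernel-PCA by Nyström sampling. In \emph{International Conference on Artificial Intelligence and Statistics}, pages 3642--3652. PMLR, 2020. arXiv:1907.05226.

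\bibitem[Williams and Seeger(2001)]{williams2001}
C.~K.~I. Williams and M.~Seeger. Using the Nyström method to speed up kernel machines. In \emph{Advances in Neural Information Processing Systems}, pages 682--688, 2001.

\end{thebibliography}

\end{document}
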